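# Ancilla-Free Pseudorandom States Below Logarithmic Depth on Grids, from Learning with Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Arunachalam, Huang and Sinha learn random $k$-dimensional brickwork circuits of depth $d$ with $2\ell$-qubit gates in polynomial time whenever $\ell d=O(\log n)$. They suggest that this scale may also be the threshold for ancilla-free pseudorandom states in higher dimensions. We construct counterexamples under cryptographic assumptions. If ring learning with rounding in degree $N$, with a polynomial power-of-two modulus, is $2^{N^\alpha}$-hard, then two-qubit gates prepare a pseudorandom state on all $n$ qubits of the grid in depth $(\log n)^{\frac1{\alpha k}+\frac1{k+1}+o(1)}$. For $\alpha>3/4$, this is sublogarithmic in every dimension $k\ge2$. Subexponential LWE gives depth $(\log n)^{O(1/k)}$. A lightcone argument shows that $\ell d^k=\omega(\log n)$ is necessary. We match it up to a factor $(\log n)^\varepsilon$ if the rounding assumption holds for all $\alpha<1$ and there are shallow pseudorandom functions of almost linear size and almost exponential security.

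The main idea is that a single small pseudorandom state can be spread over the entire grid by commuting diagonal gates. These gates need only be secure against classical random examples, and they can be implemented on borrowed qubits. As a consequence, under the rounding assumption, polynomially many ancillas can be removed from any pseudorandom state generator on a grid at the cost of a factor $(\log n)^{1/\alpha-1+o(1)}$ in depth.

## 1 Introduction

Pseudorandomness sets the limits of efficient learning. A *pseudorandom state* (PRS) is an efficiently preparable random state that no efficient observer can tell from a Haar random state, even with polynomially many copies [JLS18]. A circuit class that prepares such states cannot be learned from its outputs. One way to show that a learning algorithm has gone as far as possible is therefore to find a PRS just outside its range.

Arunachalam, Huang and Sinha [AHS26] consider depth-$d$ brickwork circuits on a $k$-dimensional grid of $n$ sites, with $\ell$ qubits per site. When the gates are drawn at random from a public list of Haar random unitaries, they recover the circuit from its output state in time $\mathrm{poly}(n,2^{\ell d})$. On a line, no PRS exists for $\ell d=O(\log n)$, and structured constructions indicate that little more depth is needed. In higher dimensions, the known ancilla-free constructions have polylogarithmic depth [SMLBH25]. The authors of [AHS26] regard it as plausible that $\ell d=\omega(\log n)$ is the ancilla-free threshold there too, and they ask what effect workspace has on depth. We study both points.

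> *Can a circuit with $\ell d=o(\log n)$ make every qubit of a grid part of one pseudorandom state? How much depth can ancillas save?*

### 1.1 Main results

Throughout, $k$ is a constant and $1\le\ell\le\log n$. A generator is *ancilla-free* if its pseudorandom output consists of all $\ell n$ qubits. Our main assumption, $\mathsf{RLWR}(\alpha)$, says that classical samples of ring learning with rounding [BPR12], in degree $N$ and with a polynomial power-of-two modulus, are $2^{N^\alpha}$-hard for quantum circuits. Section 3.2 states all assumptions precisely.

**Theorem 1.1 (Pseudorandomness Below Logarithmic Depth).** *Assume $\mathsf{RLWR}(\alpha)$. There is an ancilla-free PRS generator on the $k$-dimensional brickwork architecture with depth*
$$d\le \ell^{-1/k}(\log n)^{\frac1{\alpha k}+\frac1{k+1}+o(1)}.$$
*For $\ell=1$, its gates belong to a fixed finite set.*

The exponent is less than one exactly when $\alpha>(k+1)/k^2$. In two dimensions this asks for $\alpha>3/4$, and the exponent tends to $5/6$ as $\alpha\to1$. In three dimensions it asks for $\alpha>4/9$. In particular, the random choice of gates in [AHS26] cannot be dispensed with, even for a much weaker learning task.

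**Corollary 1.2.** *Let $k\ge2$ and $\ell=1$, and assume $\mathsf{RLWR}(\alpha)$ for some $\alpha>(k+1)/k^2$. For a fixed finite gateset and some $d=(\log n)^{1-\Omega(1)}$, no polynomial-time algorithm does the following for every depth-$d$ brickwork circuit $U$: given copies of $U|0^n\rangle$, output with inverse polynomial probability a circuit that prepares this state with inverse polynomial fidelity.*

In large constant dimension, the logarithmic threshold already fails under plain LWE.

**Theorem 1.3 (A Construction from LWE).** *Assume subexponential LWE with exponent $\gamma$. For every $k$ and $\ell=1$, there is an ancilla-free PRS generator of depth $O((\log n)^{20/(\gamma k)})$.*

The next theorem identifies the lightcone volume $\ell d^k$ as the quantity that replaces $\ell d$. Its first part is a standard type of argument, included for comparison with the second.

**Theorem 1.4 (The Threshold).**

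1. *Every ancilla-free PRS generator satisfies $\ell d^k=\omega(\log n)$.*
2. *Assume $\mathsf{RLWR}(\alpha)$ for all $\alpha<1$, and assume that fast pseudorandom functions exist. For every $\varepsilon>0$, every $k\ge1$ and every $\ell\le\log n$, there is an ancilla-free PRS generator with $\ell d^k=O((\log n)^{1+\varepsilon})$.*

Our answer to the second question does not depend on how the original generator works. Here ancillas are qubits of the grid that start and end in $|0\rangle$.

**Theorem 1.5 (Removing Ancillas).** *Assume $\mathsf{RLWR}(\alpha)$. If some PRS generator of depth $d$ has $n^{\Omega(1)}$ output qubits, then the same grid has an ancilla-free PRS generator of depth $d\cdot(\log n)^{1/\alpha-1+o(1)}$.*

### 1.2 Prior Work and Discussion

Table 1.1 lists the closest constructions.

| Work | Object | Geometry | Ancillas | Depth | Assumption |
|---|---|---|---|---|---|
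| [SHH25, CSBH25] | PRS | All-to-all | Yes | $\mathrm{poly}(\log\log n)$ | Subexp. LWE |
| [SMLBH25] | Pseudorandom unitary | Line | No | $\mathrm{poly}(\log n)$ | Subexp. LWE |
| [FGHD26] | Strong pseudorandom unitary | Grid | No | $\Theta(n^{1/k})$ | Subexp. LWE |
| [DCM26] | Unitary $t$-design | Grid | No | $\tilde O(t)(\log n)^{1/k}$ | None |
| Theorem 1.3 | PRS | Grid | No | $(\log n)^{O(1/k)}$ | Subexp. LWE |
| Theorem 1.1 | PRS | Grid | No | $(\log n)^{\frac1{\alpha k}+\frac1{k+1}+o(1)}$ | $\mathsf{RLWR}(\alpha)$ |
| Theorem 1.4 | PRS | Grid | No | $(\log n)^{1/k+\varepsilon}$ | $\mathsf{RLWR}(\alpha)$ for all $\alpha<1$, fast PRFs |

*Table 1.1: Constructions with two-qubit gates.*

**Shallow Pseudorandomness.** The constructions of [SHH25, CSBH25] join small pseudorandom blocks along their overlaps. The blocked phase state of [CSBH25] is a chain of diagonal gates, as ours is, but every block evaluates a full pseudorandom function (PRF). The ancillas were first removed in [SMLBH25], using catalytic computation. The overhead is polynomial in the block size, which exceeds $\log n$.

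**Designs without Ancillas.** Du, Cheng and Ma [DCM26] reach depth $(\log n)^{1/k}$ for designs of constant order. Like us, they evaluate linear maps on borrowed qubits. Their depth grows with the number $t$ of copies, whereas a PRS must withstand every polynomial $t$ at one fixed depth.

**Lengthening Pseudorandom States.** Ananth, Gulati, Kaleoglu and Lin [AGKL24] lengthen a PRS with pseudorandom isometries, and Levy and Vidick [LV24] do so with overlapping phase state constructions. Our analysis uses the familiar description of Haar random copies as symmetrized classical samples [BS19, AGKL24]. Performing that symmetrization inside a reduction is in the spirit of the random purification channel of [TWZ25].

**Our Work.** The new step is that all blocks except one need only *weak* PRFs, which may be completely insecure under superposition queries. Such functions are simple enough to evaluate on borrowed qubits with polylogarithmic overhead in the block size.

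Three limitations should be kept in mind. We construct states and not unitaries. Under the rounding assumption alone, a gap of $1/(k+1)$ remains in the depth exponent even as $\alpha\to1$. Finally, our gates are structured, so we prove no hardness for Haar random gates.

### 1.3 Overview of the Spreading Argument

Suppose a register $A$ is part of a Haar random state. Append qubits $Y$ in the state $|+\rangle$ and apply the phase $(-1)^{\langle y,F(a)\rangle}$. Up to Hadamard gates, this writes $F(a)$ into $Y$.

Although $F$ is evaluated in superposition, polynomially many copies of the result can be simulated from classical pairs $(a,F(a))$ with uniform $a$. If these pairs look uniform, the enlarged state looks Haar random. The register $Y$ can then control the next extension, and so on across the grid. The security proof visits the blocks one after another, but the gates commute and can be applied in parallel.

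We call the initial state the *seed*. It is prepared first, when all the surrounding qubits are still zero and can serve as workspace.

### 1.4 Overview of the Circuit Constructions

The later gates have no clean workspace. For rounding, $F(a)$ consists of the top bits of a ring product $as$. If $s$ is a unit, multiplication by $s$ is a linear bijection, and it can be carried out on registers with arbitrary contents. Each gate then involves about $(\log n)^{1/\alpha}$ qubits, and its depth is dominated by the time to cross a box of that volume.

For LWE we use clean workspace for as long as it lasts. We fill the grid in rounds until the unused qubits are very sparse. Each remaining qubit is then hidden by a phase rotation that needs no workspace.

## 2 LLM Methodology

The choice of question, the proofs and the text of this paper were produced by a language model. They have not been checked by a human referee or a proof assistant.

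## 3 Preliminaries

### 3.1 Notation and Model

The sites form the torus $(\mathbb Z/w\mathbb Z)^k$, with $w$ even and $n=w^k$. Distances are in the $\ell_\infty$ metric, and a *box* is a product of cyclic intervals. We use the brickwork architecture of [AHS26]. Each layer applies $2\ell$-qubit gates along a matching, and any $2k$ consecutive layers cover every edge. Identity gates are allowed. *Unrestricted depth* means depth with two-qubit gates between arbitrary pairs. Logarithms are base two, $n$ is large, and implicit constants may depend on $k$.

For a register $X$, let $\mathcal H_X^t$ be the average of $|\psi\rangle\langle\psi|^{\otimes t}$ over Haar random states on $X$. A *PRS generator* is a classical polynomial-time algorithm that computes a set $O$ of qubits, depending only on $n$, and samples a brickwork circuit $U$ with $U|0\rangle=|\psi\rangle_O|0\rangle$. For every polynomial $t$, polynomial-size quantum circuits must have negligible advantage in distinguishing $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes t}$ from $\mathcal H_O^t$. Distinguishers may be nonuniform.

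Let $\lambda$ be the least power of two that is at least $\log n\log\log n$. Then $2^{-\lambda}$ is negligible and $\lambda=(\log n)^{1+o(1)}$.

Two states are *$T$-hard to distinguish* if circuits of size $T$ have advantage at most $1/T$. We write $\rho\approx\sigma$ if they are $2^{C\lambda}$-hard to distinguish for every constant $C$ and all large $n$. This relation survives reductions of size $2^{O(\lambda)}$. It also survives $2^{O(\lambda)}$ hybrid steps with a common security bound. In our hybrids, that common bound always comes from a single assumption.

A random function $F$ is a *weak PRF* if any $2^{O(\lambda)}$ classical samples $(a,F(a))$, with independent uniform inputs, are $\approx$ uniform. Discarding output bits preserves this property.

### 3.2 Cryptographic Assumptions

For $N$ a power of two and $q=2^\kappa$, let $R=\mathbb Z_q[X]/(X^N+1)$. We identify $R$ with $\{0,1\}^{N\kappa}$. The map $\mathrm{msb}:R\to\{0,1\}^N$ returns the top bit of each coefficient.

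**$\mathsf{RLWR}(\alpha)$, for $0<\alpha<1$.** There is an efficiently computable $\kappa(N)$ with $2\le\kappa=O(\log N)$ for which the following holds for large $N$ and $T=\lfloor2^{N^\alpha}\rfloor$. For uniform $s,a_1,\dots,a_T\in R$, the samples $(a_i,\mathrm{msb}(a_is))$ are $T$-hard to distinguish from uniform.

**Subexponential LWE with exponent $0<\gamma<1$.** Put $q=2^{4\lceil N^\gamma\rceil}$ and $T=\lfloor 2^{N^\gamma}\rfloor$. For large $N$, some error distribution on the integers in $[-q^{1/4},q^{1/4}]$ makes $T$ samples $(a_i,\langle a_i,s\rangle+e_i)$ $T$-hard to distinguish from uniform. Here $s,a_i\in\mathbb Z_q^N$ are uniform.

**Fast PRFs.** There is an efficiently samplable distribution of Boolean circuits $f:\{0,1\}^m\to\{0,1\}$ of size $m^{1+o(1)}$ and depth $m^{o(1)}$ with the following property. For every $\beta<1$ and large $m$, the values of $f$ on any fixed list of at most $2^{m^\beta}$ distinct inputs are $2^{m^\beta}$-hard to distinguish from uniform.

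In all three assumptions the distinguisher receives only classical data. Exponential hardness of rounding at polynomial modulus was suggested in [BPR12], and [BHS26] studies algebraic attacks for power-of-two moduli. We assume hardness of rounding directly, since the reduction in [BPR12] needs a larger modulus. Fast PRFs are used only in Theorem 1.4; candidates with conjectured exponential classical security appear in [MV15, BIPSW18]. A recent preprint [Sim26] claims an efficient quantum algorithm for the dihedral coset problem. If confirmed, it would undermine our first two assumptions, along with the LWE-based results in Table 1.1.

### 3.3 Routing and Reversible Computation

A Boolean circuit of size $\sigma$ and depth $D$ gives a map $|x,y,0\rangle\mapsto|x,y\oplus f(x),0\rangle$ on $O(\sigma)$ qubits in unrestricted depth $O(D\log\sigma)$. One computes with copying trees and Toffoli gates, copies the answer, and uncomputes. We transfer circuits to the grid by standard routing.

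**Lemma 3.1.** *In a box with sides at most $L$, any permutation of the qubits has brickwork depth $O(L)$. Any circuit of unrestricted depth $D$ on these qubits has brickwork depth $O(DL)$. Qubits outside the box are not used.*

*Proof.* Any family of disjoint two-qubit gates, each within a site or across an edge, fits in $2k$ layers. By [ACG94], a permutation of the vertices of the box is a product of $O(L)$ rounds of swaps along matchings.

A permutation of qubits defines an $\ell$-regular bipartite multigraph from source sites to destination sites. Split it into $\ell$ perfect matchings. After a permutation within each site, the $i$th matching can be routed using only the $i$th qubit of each site. These $\ell$ routings run simultaneously, and another permutation within each site finishes the task.

To apply an arbitrary layer of gates, move its pairs to consecutive positions along a path through the box, apply the gates, and move them back. ∎

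We will also use a *tiling of scale $L$*. Cut each axis into intervals with lengths in $[L,2L)$, and list the resulting tiles $B_1,B_2,\dots$ in snake order. Each union $B_{j-1}\cup B_j$ is a box with sides at most $4L$. The unions with $j$ of a given parity are disjoint.

## 4 Spreading Pseudorandomness with Commuting Gates

A *mask* with control $A$ and target $Y$, where $|A|\ge\lambda$, is an efficiently samplable and implementable random diagonal unitary $D$ on $AY$ with the following property. If
$$\rho_D=D\left(2^{-|A|}I_A\otimes|+\rangle\langle+|^{\otimes|Y|}\right)D^\dagger,$$
then $\mathbb E\,\rho_D^{\otimes 2^\lambda}\approx$ the maximally mixed state.

Every efficient weak PRF $F$ with at least $\lambda$ input bits gives a mask
$$D_F|a,y\rangle=(-1)^{\langle y,F(a)\rangle}|a,y\rangle.\tag{4.1}$$
Indeed, Hadamard gates on $Y$ turn $\rho_{D_F}$ into one classical sample $(a,F(a))$.

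**Theorem 4.1 (Spreading).** *Let $Y_0,\dots,Y_J$ be disjoint registers with $\mathrm{poly}(n)$ qubits in total, and let $|\psi\rangle$ be pseudorandom on $Y_0$. Let $D_1,\dots,D_J$ be masks with a common security bound, independent of each other and of $\psi$. Suppose $D_j$ has target $Y_j$ and control contained in $Y_0\cup\dots\cup Y_{j-1}$. Then*
$$D_J\cdots D_1\big(|\psi\rangle\otimes|+\cdots+\rangle\big)$$
*is pseudorandom on $Y_0\cdots Y_J$.*

The proof rests on a channel that converts classical samples into copies of a pure state.

**Lemma 4.2 (Symmetrization).** *Let $X$ have $r$ qubits and let $Y$ be another register. There is a channel $\mathrm{Sym}$ on $(XY)^{\otimes t}$, efficiently implementable to negligible error, for which each of the following pairs has trace distance at most $2t^2/2^r$.*

1. *$\mathrm{Sym}(\rho_V^{\otimes t})$ and $V^{\otimes t}\mathcal H_X^tV^{\dagger\otimes t}$. Here $V$ is any isometry of the form $V|x\rangle=|x\rangle|\phi_x\rangle$, and $\rho_V=2^{-r}VV^\dagger$.*
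2. *The image under $\mathrm{Sym}$ of the maximally mixed state, and $\mathcal H_{XY}^t$.*

*Proof of Theorem 4.1.* Fix a polynomial $t$. Hybrid $j$ consists of $t$ copies of the state obtained from a Haar random state on $Y_0\cdots Y_j$ by appending $|+\rangle$ qubits and applying $D_{j+1},\dots,D_J$. The real state is indistinguishable from hybrid $0$ because $\psi$ is pseudorandom. Hybrid $J$ is Haar random.

To compare hybrids $j-1$ and $j$, take $X=Y_0\cdots Y_{j-1}$ and $V|x\rangle=D_j|x\rangle|+\cdots+\rangle$. Since $D_j$ is diagonal, $V$ has the form required by Lemma 4.2. Moreover, $\rho_V$ is $\rho_{D_j}$ tensored with maximally mixed qubits.

A reduction receives either $t$ copies of $\rho_{D_j}$ or the maximally mixed state. It adds the extra maximally mixed qubits and applies $\mathrm{Sym}$. It then appends the later registers and applies masks $D_{j+1},\dots,D_J$ that it samples itself. By Lemma 4.2, the result is within $2t^2/2^\lambda$ of hybrid $j-1$ in the first case, and within the same distance of hybrid $j$ in the second.

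Thus neighboring hybrids are distinguished with negligible advantage, uniformly in $j$. Summing over the polynomially many steps proves the theorem. ∎

*Proof of Lemma 4.2.* For a set $S=\{z_1,\dots,z_t\}$ of distinct basis labels, write
$$|S\rangle=\frac1{\sqrt{t!}}\sum_{\pi\in S_t}|z_{\pi(1)},\dots,z_{\pi(t)}\rangle.$$
In dimension $\Delta$, the Haar moment is the normalized projector onto the symmetric subspace. It is therefore the uniform mixture of the symmetric basis vectors indexed by multisets of size $t$. The sets have total weight
$$\binom\Delta t\Big/\binom{\Delta+t-1}t=\prod_{i=0}^{t-1}\frac{\Delta-i}{\Delta+i}\ge1-\frac{t^2}\Delta.\tag{4.2}$$

The channel measures the $X$ registers and records the outcomes $x_1,\dots,x_t$. If two coincide, it outputs a fixed state. On both inputs in the lemma, this has probability at most $t^2/2^{r+1}$. Otherwise, it prepares a uniform superposition over $\pi\in S_t$ and permutes the $t$ copies of $XY$ by $\pi$. Comparing the $X$ registers with the record determines $\pi$, so the channel can erase $\pi$ coherently. Finally, it discards the record.

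On input $\rho_V^{\otimes t}$, a successful measurement leaves $\bigotimes_iV|x_i\rangle$. The output is $V^{\otimes t}|S\rangle$ for a uniformly random set $S$. Together with (4.2), this proves the first claim.

On the maximally mixed input, the successful output is $|S\rangle$ for a uniformly random set of pairs $(x_i,y_i)$ with distinct $x_i$. By (4.2) and the collision bound, these sets have weight at least $1-2t^2/2^r$ in $\mathcal H_{XY}^t$. This proves the second claim. ∎

## 5 Removing Ancillas

**Setup.** In this section and the next we assume $\mathsf{RLWR}(\alpha)$. Let $N$ be the least power of two with $N^\alpha\ge\lambda\log\lambda$, and put
$$W=N\kappa=(\log n)^{1/\alpha+o(1)}.$$
In particular, $W\ge\lambda\ge\ell$. For $\mathbf s=(s_1,\dots,s_\kappa)\in R^\kappa$, define
$$F_{\mathbf s}(a)=\big(\mathrm{msb}(as_1),\dots,\mathrm{msb}(as_\kappa)\big).$$
This maps $W$ bits to $W$ bits. For uniform $\mathbf s$ it is a weak PRF, by a hybrid over the $\kappa$ secrets.

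Theorem 1.5 follows from two lemmas. The first completes any seed that has a dense enough cluster of outputs. The second, which needs no assumption, supplies such a cluster.

**Lemma 5.1 (Completion).** *Suppose a PRS generator has depth $d_0$, and some box with sides at most $L_0$ contains $W$ of its output qubits. Then there is an ancilla-free PRS generator of depth*
$$d_0+O(L_0)+(W/\ell)^{1/k}\lambda^{o(1)}.$$

**Lemma 5.2 (Geometry of the Outputs).** *Consider a depth-$d$ PRS generator with $|O|=n^{\Omega(1)}$.*

1. *Every $v\in O$ has $\omega(\log n)$ output qubits within distance $2d$, uniformly in $v$.*
2. *For large $n$, the graph on $O$ that joins qubits at distance at most $2d$ is connected.*

*Proof of Theorem 1.5.* Put $p=\lceil W/\log n\rceil=(\log n)^{1/\alpha-1+o(1)}$ and fix $v\in O$. We claim that $W$ outputs lie within distance $8dp$ of $v$. This is immediate if all outputs lie there.

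Otherwise, connectivity gives, for each $0\le i<p$, an output whose distance from $v$ belongs to $[8di,8di+2d]$. The balls of radius $2d$ around these outputs are disjoint and lie within distance $8dp$ of $v$. Each contains at least $\log n$ outputs, which proves the claim.

Apply Lemma 5.1 with $L_0=O(dp)$. Lemma 5.2 also gives $\ell(4d+1)^k\ge\log n$, so $(W/\ell)^{1/k}=O(dp^{1/k})$. The total depth is $dp\lambda^{o(1)}$. ∎

### 5.1 A Mask on Borrowed Qubits

A circuit *borrows* a register if it implements the desired unitary tensored with the identity on that register. The register may hold any state, including one entangled with the rest of the system.

We use the theorem of Cantor and Kaltofen [CK91]. Over any ring, polynomials of degree less than $N$ can be multiplied by a bilinear arithmetic circuit of size $O(N\log N\log\log N)$ and depth $O(\log N)$. The cancellation in Step 2 below is a standard device of catalytic computation [BC92, BCKLS14].

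**Lemma 5.3.** *For every $r\le W$, there is a mask with $W$ control qubits and $r$ target qubits that has an exact Clifford+$T$ circuit of unrestricted depth $\mathrm{polylog}\,W$. The circuit acts on at most $W_1=W\,\mathrm{polylog}\,W$ qubits, and it borrows every qubit outside the control and target.*

*Proof.* **Step 1: Invertible secrets.** Modulo $2$ we have $X^N+1=(X+1)^N$. Hence $R$ is a local ring with residue field $\mathbb F_2$, and half its elements are units. We first check that the assumption continues to hold for a uniformly random unit $s$.

For a given distinguisher, let $g(s)$ be its acceptance probability with secret $s$ minus its acceptance probability on uniform samples. Suppose the average of $g$ over units has absolute value $\delta$. Run the distinguisher on two batches of challenge samples, obtaining bits $b_1,b_2$. Run it on two freshly generated uniform batches, obtaining $c_1,c_2$. Accept with probability
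$$\tfrac12\big(1+(b_1-c_1)(b_2-c_2)\big).$$
A uniform challenge is accepted with probability $1/2$. A real challenge with uniform $s\in R$ is accepted with probability $\frac12+\frac12\mathbb E\,g(s)^2\ge\frac12+\frac{\delta^2}4$.

Thus $F_{\mathbf s}$ is a weak PRF when the $s_j$ are independent uniform units. Our mask is (4.1) for the first $r$ bits of this function.

**Step 2: Adding a product.** We implement $(a,b)\mapsto(a,b+as)$ for any fixed $s\in R$. Fixing $s$ in the bilinear circuit, and reducing modulo $X^N+1$, gives a $\mathbb Z_q$-linear circuit for $a\mapsto as$. After inserting copying trees, it has bounded fan-in and fan-out, size $N\,\mathrm{polylog}\,N$ and depth $\mathrm{polylog}\,N$.

Give every node, including each input node, a borrowed $\kappa$-qubit register. Let $z$ denote their contents. Let $\Lambda$ be the operation that proceeds level by level, adding to each non-input register the prescribed linear combination of its predecessors. It is an invertible linear map on $z$. If $\iota(a)$ equals $a$ on the input nodes and zero elsewhere, then the output nodes satisfy $\mathrm{out}(\Lambda\iota(a))=as$.

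Let $E$ apply $\Lambda$, add the output nodes to $b$, and apply $\Lambda^{-1}$. Now perform, in order,
$$E^{-1},\qquad z\leftarrow z+\iota(a),\qquad E,\qquad z\leftarrow z-\iota(a).$$
This restores $z$ and changes $b$ by
$$\mathrm{out}\big(\Lambda(z+\iota(a))\big)-\mathrm{out}(\Lambda z)=as.$$

Each level consists of $O(1)$ rounds of disjoint operations $z_v\leftarrow z_v+cz_u \pmod {2^\kappa}$. One such operation is a product of $O(\kappa^2)$ controlled increments, and hence of $O(\kappa^3)$ multiply controlled NOT gates. Each of these takes $O(\kappa)$ Toffoli gates with one borrowed qubit [BBC+95, Section 7], for which we use another bit of $z_u$. Since $\kappa=O(\log N)$, the total depth is polylogarithmic.

**Step 3: Applying the phase.** Borrow a register $b\in R$. For a unit $s$, the updates
$$b\leftarrow b+sa,\qquad a\leftarrow a-s^{-1}b,\qquad b\leftarrow b+sa$$
send $(a,b)$ to $(-s^{-1}b,\,sa)$. Apply a controlled-$Z$ gate between the top bit of each coefficient of $sa$ and its target qubit, whenever that target is among the first $r$. Then undo the three updates.

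Doing this for $s=s_1,\dots,s_\kappa$ gives the phase in (4.1) on every basis state and restores all registers. By linearity, the circuit implements the mask tensored with the identity. ∎

### 5.2 Proof of Completion (Lemma 5.1)

Take a tiling of scale $L=\lceil(W_1/\ell)^{1/k}\rceil$ whose first tile starts at a corner of the given box. Each tile has between $W_1$ and $4^kW_1$ qubits.

Run the given generator. Use Lemma 3.1 to move $W$ of its outputs into $B_1$, in depth $O(L_0+L)$. Let $Y_0$ be the resulting set of all output positions, and apply a Hadamard gate to every other qubit.

In each tile, divide the qubits outside $Y_0$ into $O(W_1/W)$ groups of size at most $W$. Make each group the target of an independent mask from Lemma 5.3. In $B_1$, the control consists of the $W$ outputs just moved there. In $B_j$ for $j\ge2$, it consists of any fixed $W$ qubits of $B_{j-1}$. When the groups are listed in tile order, every control lies in $Y_0$ and earlier groups. Theorem 4.1 shows that the final state is pseudorandom on the whole grid.

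A mask with target in $B_j$ borrows its workspace inside $B_{j-1}\cup B_j$, where $B_0=\varnothing$. The masks commute. We may therefore treat all even $j$ in parallel and then all odd $j$, handling the groups of each tile one at a time. By Lemma 3.1, this takes depth $L\,\mathrm{polylog}\,W=(W/\ell)^{1/k}\lambda^{o(1)}$. ∎

### 5.3 Proof of the Geometric Constraints (Lemma 5.2)

Fix a circuit $U$ from the generator, with output $\psi$. For every qubit $u$ of the grid, define
$$h_u=\langle0|_{O^c}\;U|1\rangle\langle1|_uU^\dagger\;|0\rangle_{O^c}.$$
This operator is positive semidefinite and acts only on outputs within distance $d$ of $u$. A vector $\phi$ lies in all the kernels exactly when $U^\dagger|\phi,0\rangle$ is proportional to $|0\rangle$. The common kernel is therefore spanned by $\psi$.

Fix $v\in O$. Some $h_u$ with $u$ within distance $d$ of $v$ is nonzero. Otherwise the common kernel would be invariant under every operator on $v$, and could not be one-dimensional.

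Let $B$ be the set of outputs within distance $2d$ of $v$, and put $r=|B|$. This $h_u$ acts on $B$ and has $\mathrm{Tr}(h_u\psi_B)=0$. Thus $\psi_B$ is singular, and
$$\mathrm{Tr}\,\psi_B^2\ge\frac1{2^r-1}\ge2^{-r}+4^{-r}.$$
For a Haar random state, the expected purity is
$$\frac{2^r+2^{|O|-r}}{2^{|O|}+1}\le2^{-r}+2^{r-|O|}.\tag{5.1}$$
The set $B$ does not depend on $U$. If $r\le C\log n$ for some choice of $v$ and infinitely many $n$, a swap test on $B$ has advantage at least $n^{-2C}/4$ infinitely often. This proves the first claim.

If the graph is disconnected, $O$ splits into two nonempty parts with disjoint backward lightcones. Then $\psi$ is a product across this fixed cut, and each part has purity one. The left side of (5.1) is at most $4/5$ for every nontrivial cut. A swap test has advantage at least $1/10$, which proves the second claim. ∎

## 6 Pseudorandom States Below Logarithmic Depth

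By Lemma 5.1, it remains to prepare one seed on $W$ qubits, and we may use clean workspace to do so.

### 6.1 Seeds from Truth Tables

For $f=(f_0,f_1):\{0,1\}^m\to\{0,1\}\times\{0,1\}^{m'}$, define
$$|\psi_f\rangle=2^{-m/2}\sum_x(-1)^{f_0(x)}|x\rangle|f_1(x)\rangle.$$

**Lemma 6.1.** *Let $m\ge\lambda$ and $m'\le\mathrm{poly}(m)$. If circuits of size $2^{2m}$ have negligible advantage in distinguishing the truth table of $f$ from uniform, then $\psi_f$ is pseudorandom.*

*Proof.* Given the table, $t=\mathrm{poly}(n)$ copies can be prepared in size $t2^m\mathrm{poly}(m)$. We may therefore replace $f$ by a uniform function.

Brakerski and Shmueli [BS19] show that $t$ copies of the uniformly random binary phase state on $m$ qubits are within trace distance $O(t^2/2^m)$ of the Haar moment. Our state is its image under $V|x\rangle=|x\rangle|f_1(x)\rangle$. For uniform $f_1$, the state $\mathbb E\,\rho_V^{\otimes t}$ is within $t^2/2^m$ of maximally mixed, because distinct inputs have independent values. The two parts of Lemma 4.2 finish the proof. ∎

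We obtain such tables from the tree construction of Naor and Reingold [NR99]. Let $S:\{0,1\}^K\times\{0,1\}^K\to\{0,1\}^K$ have circuits of size $\mathrm{poly}(\lambda)$, and suppose $S(\cdot,s)$ is a weak PRF for uniform $s$. Take a complete binary tree with $\lambda$ leaves. Leaf $i$ has two independent uniform strings $u_{i,0},u_{i,1}\in\{0,1\}^K$. On input $x\in\{0,1\}^\lambda$, its value is $u_{i,x_i}$. Each internal node applies $S$ to the values of its children.

**Lemma 6.2 ([NR99]).** *The truth table of the root is $\approx$ uniform.*

*Proof.* Regard each node as a function of the input bits below it, and replace these functions by uniform ones from the bottom up. When we reach a node, its children have independent uniform tables. Its own table is a matrix $(S(a_i,s_j))_{i,j}$ with independent uniform $a_i$ and $s_j$. The weak PRF property lets us replace its columns by uniform columns one at a time. The children's tables are used nowhere else, so the reduction can compute the root table in size $2^{O(\lambda)}$. There are at most $\lambda2^\lambda$ steps. ∎

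### 6.2 Placing the Tree on the Grid

Take $K=\kappa W$ and
$$S\big((a_1,\dots,a_\kappa),\mathbf s\big)=\big(F_{\mathbf s}(a_1),\dots,F_{\mathbf s}(a_\kappa)\big).$$
This is a weak PRF. By [CK91], it has Boolean circuits of size $W\,\mathrm{polylog}\,W$ and depth $\mathrm{polylog}\,W$. Let $f$ consist of the first $W-\lambda+1$ bits of the root. Lemmas 6.1 and 6.2 show that $\psi_f$ is pseudorandom on $W$ qubits.

Evaluating the whole tree in parallel would occupy $\lambda W$ qubits. In two dimensions with $\ell=1$, merely crossing that region takes more than logarithmic depth. We reduce the region by evaluating the lower levels sequentially.

**Lemma 6.3.** *The state $\psi_f$ can be prepared, with all workspace restored to zero, in depth $\lambda^{1/(k+1)+o(1)}(W/\ell)^{1/k}$ inside a box whose sides obey the same bound.*

*Proof.* Choose $b=2^h$ with $\lambda^{1/(k+1)}\le b<2\lambda^{1/(k+1)}$. The bottom of the tree consists of $\lambda/b$ subtrees of height $h$. We evaluate each one by checkpointing, in the manner of [Ben89].

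Put $g=\lceil\sqrt h\rceil$. To XOR the value of a node of height $i\le g$ into a target, compute its whole subtree, copy the value, and uncompute. For $i>g$, recursively compute its $2^g$ descendants at distance $g$, one at a time. They receive separate registers but share the recursive workspace. Then compute the intervening nodes, copy the value, and reverse the computation.

Count an evaluation of $S$, a leaf lookup or a register copy as one step. The number of steps satisfies
$$T(i)=O(2^i)\quad(i\le g),\qquad T(i)\le2^{g+1}T(i-g)+O(2^g)\quad(i>g).$$
Hence $T(h)\le b\,2^{O(\sqrt h)}$. At most $O(2^g\lceil h/g\rceil)=2^{O(\sqrt h)}$ values are stored at once. Each subtree therefore needs $W\lambda^{o(1)}$ qubits, including its $b$ input bits, and unrestricted depth $b\lambda^{o(1)}$.

Give each subtree a cube of side $L=(W/\ell)^{1/k}\lambda^{o(1)}$. Make it large enough also to hold the workspace of one upper node and $W$ further qubits. Since $(\lambda/b)^{1/k}\le b$, all these cubes fit in a cube of side $bL$.

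Put the input bits in uniform superposition and evaluate all the bottom subtrees in parallel. By Lemma 3.1, this takes depth $bL\lambda^{o(1)}$. Evaluate the upper nodes level by level, retaining their values. This has unrestricted depth $\mathrm{polylog}\,\lambda$, so it takes depth $bL\lambda^{o(1)}$ in the large cube. Finally, apply the phase $(-1)^{f_0(x)}$, copy $f_1(x)$, and reverse the evaluation. ∎

### 6.3 Putting Everything Together

*Proof of Theorem 1.1.* Apply Lemma 5.1 to the seed of Lemma 6.3. The depth is $\lambda^{1/(k+1)+o(1)}(W/\ell)^{1/k}$, which is the stated bound. All operations are exact Clifford+$T$ circuits, with the keys determining which gates are present. For $\ell=1$, routing therefore uses a fixed finite set of two-qubit gates. ∎

*Proof of Corollary 1.2.* Run the proposed learner on $t$ copies of the state from Theorem 1.1. Prepare its hypothesis and perform a swap test against one more copy. The acceptance probability is at least $1/2+1/\mathrm{poly}(n)$.

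For a Haar random state, describe the learner by a measurement $\{M_z\}$ and hypothesis states $\sigma_z$. Let $\Pi_t$ be the symmetric projector on $t$ copies. Since $\Pi_{t+1}\preceq\Pi_t\otimes I$, the expected fidelity is
$$\sum_z\frac{\mathrm{Tr}[(M_z\otimes\sigma_z)\Pi_{t+1}]}{\mathrm{Tr}\,\Pi_{t+1}}\le\frac{\mathrm{Tr}\,\Pi_t}{\mathrm{Tr}\,\Pi_{t+1}}=\frac{t+1}{2^n+t}.$$
This is negligible, so the learner contradicts pseudorandomness. ∎

*Proof of Theorem 1.4.* Lemma 5.2 gives $\ell(4d+1)^k=\omega(\log n)$, which is the first part.

For the second, fix $\alpha<1$ with $1/\alpha^2<1+\varepsilon$. Take a fast PRF on $m=\lceil W^{1/\alpha}\rceil$ bits, and set all but $W$ of its input bits to zero. For $\alpha<\beta<1$ we have $m^\beta=\omega(W)$. Lemma 6.1 therefore applies to the restricted function and gives a seed on $W$ qubits.

Its circuit uses $m^{1+o(1)}$ qubits and has unrestricted depth $m^{o(1)}$. By Lemmas 3.1 and 5.1, there is an ancilla-free generator with $d\le(m/\ell)^{1/k}\lambda^{o(1)}$. Hence $\ell d^k\le(\log n)^{1/\alpha^2+o(1)}$. ∎

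## 7 A Construction from LWE

**Setup.** We now assume subexponential LWE in place of the rounding assumption, and take $\ell=1$. Let $N$ be least with $N^\gamma\ge\lambda\log\lambda$. Put $\kappa=4\lceil N^\gamma\rceil$, $q=2^\kappa$ and $\nu=\lceil\lambda^{1/k}\rceil$. Then $N=\lambda^{1/\gamma+o(1)}$, $\kappa=\lambda^{1+o(1)}$ and $q^{-1/4}=2^{-\omega(\lambda)}$.

For $A\in\mathbb Z_q^{M\times N}$ and a uniform key $Z\in\mathbb Z_q^{N\times M}$, let $G_Z(A)$ list the top $\kappa/2$ bits of every entry of $AZ$. In this section, its input and output lengths are denoted by
$$W=MN\kappa,\qquad P=M^2\kappa/2.$$

We use two masks. The first has many targets but needs clean workspace. The second has one target and needs none.

**Lemma 7.1 (Bulk Mask).** *For some $M=\Theta(N^6)$, the function $G_Z$ is a weak PRF. The map $(A,Z)\mapsto G_Z(A)$ has Boolean circuits of size $P\lambda^{1/(2k)+o(1)}$ and depth $\mathrm{polylog}\,\lambda$. In particular, its mask (4.1) can be applied in unrestricted depth $\mathrm{polylog}\,\lambda$ on $\nu P$ qubits, counting control, target and clean workspace.*

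**Lemma 7.2 (Single-Qubit Mask).** *There is a mask with $N\kappa$ control qubits and one target qubit that has unrestricted depth $O(\log\lambda)$ and uses no other qubits.*

*Proof of Theorem 1.3.* Put $Q=\lambda^2\nu PN\kappa\le\lambda^{13/\gamma+5+o(1)}$. Take a tiling of scale $L=\lceil Q^{1/k}\rceil$, so that each tile has between $Q$ and $4^kQ$ qubits. Call a qubit *unused* until it becomes part of the seed or the target of a mask. Unused qubits are zero between operations. A qubit receives its Hadamard gate when it becomes a target, and all masks have independent keys.

1. **Prepare the seed.** Use the tree of Lemma 6.2, with $S(A,Z)$ equal to the first $W$ bits of $G_Z(A)$. As in Section 6.2, Lemma 6.1 gives a PRS on $W$ qubits. Evaluating each level in parallel needs $O(\lambda\nu P)$ qubits, so it can be done inside $B_1$. Call the seed the *anchor* of $B_1$.

2. **Join the tiles.** Choose $W$ qubits in each other tile as its anchor, and put all these qubits in $|+\rangle$. For each $j\ge2$, apply a bulk mask, truncated to $W$ outputs, from the anchor of $B_{j-1}$ to that of $B_j$. Use unused qubits of $B_j$ as workspace. These masks commute, so two parallel rounds suffice.

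3. **Fill most of each tile.** While a tile has $u\ge\nu P$ unused qubits, form $\lfloor u/(\nu P)\rfloor$ cells of $\nu P$ unused qubits. Copy the anchor in the computational basis into every cell by CNOT trees. Apply a bulk mask in each cell, and undo the copying. Each round uses up at least $u/(2\nu)$ qubits, so there are $O(\nu\log Q)$ rounds.

4. **Fill the remainder.** Fewer than $\nu P$ qubits remain unused in each tile. Give each one a private control consisting of $N\kappa$ used qubits of that tile, which is possible by the choice of $Q$. Apply the single-qubit masks in parallel.

Workspace is always restored, and each mask in Step 3 is equivalent to one controlled by the anchor itself. The final state thus has the form in Theorem 4.1. The registers are ordered with the anchors first, in tile order, followed by the targets of Step 3 and then those of Step 4. The state is therefore pseudorandom on all $n$ qubits.

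Every round has unrestricted depth $\mathrm{polylog}\,\lambda$ and acts within disjoint boxes of side $O(L)$. By Lemma 3.1, the total depth is
$$L\nu\,\mathrm{polylog}\,\lambda\le\lambda^{(13/\gamma+6)/k+o(1)}=O\big((\log n)^{20/(\gamma k)}\big).\qquad∎$$

### 7.1 Proof of the Bulk Mask (Lemma 7.1)

Security follows from the rounding argument of [BPR12]. Call an element of $\mathbb Z_q$ *borderline* if it lies within $q^{1/4}$ of a multiple of $q^{1/2}$. A uniform element is borderline with probability at most $3q^{-1/4}$. Among $2^{O(\lambda)}$ uniform samples, a borderline value therefore occurs with probability $2^{-\omega(\lambda)}$. The same holds for LWE samples, since the event is easy to test.

If $\langle a,s\rangle+e$ is not borderline, its top $\kappa/2$ bits equal those of $\langle a,s\rangle$. So one column of $G_Z$ is a weak PRF. A hybrid over the $M$ columns gives the claim for $G_Z$.

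For the circuit, we use Coppersmith's theorem [Cop82]. Over $\mathbb Q$, the product of an $m\times\lfloor m^{0.17}\rfloor$ matrix and a $\lfloor m^{0.17}\rfloor\times m$ matrix has bilinear rank $m^{2+o(1)}$. Put $\eta=\gamma/(2k)$. For a large enough constant $c$, the product of shape $c^6\times c\times c^6$ then has rank at most $c^{12+\eta}$.

Recurse for $h=\lceil\log_cN\rceil$ levels, padding the inner dimension with zeros, and set $M=c^{6h}$. The number of arithmetic operations obeys
$$C(h)\le c^{12+\eta}C(h-1)+O(c^{12h}).$$
This gives $O(M^2N^\eta)$ operations in depth $O(h)$.

Clearing denominators in the base algorithm yields an integer circuit for $\Delta^hAZ$, where $\Delta$ is a positive integer constant. Write $\Delta=2^e\Delta'$ with $\Delta'$ odd. Work modulo $2^{\kappa+eh}$, multiply the result by $(\Delta')^{-h}$, and discard its lowest $eh$ bits. This leaves $AZ\bmod q$.

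Each operation involves $O(\kappa)$ bits and has Boolean circuits of size $\kappa\,\mathrm{polylog}\,\kappa$ and depth $\mathrm{polylog}\,\kappa$ [SS71]. The total size is $PN^\eta\lambda^{o(1)}=P\lambda^{1/(2k)+o(1)}$. To apply the mask, compute $G_Z(A)$, apply controlled-$Z$ gates to the targets, and uncompute. ∎

### 7.2 Proof of the Single-Qubit Mask (Lemma 7.2)

For uniform $s\in\mathbb Z_q^N$, let
$$D|a,y\rangle=e^{2\pi i\,y\langle a,s\rangle/q}|a,y\rangle,\qquad a\in\mathbb Z_q^N,\ y\in\{0,1\}.$$
Write $|\theta_b\rangle=(|0\rangle+e^{2\pi ib/q}|1\rangle)/\sqrt2$. Then $\rho_D$ consists of a uniform classical $a$ together with $|\theta_{\langle a,s\rangle}\rangle$. States of this kind are familiar from the dihedral coset problem [Reg04].

From a challenge sample $(a,b)$, prepare $|a\rangle|\theta_b\rangle$. For an LWE sample, the result is within trace distance $\pi q^{-3/4}$ of $\rho_D$. For a uniform sample, it is maximally mixed. Since $2^\lambda q^{-3/4}=2^{-\omega(\lambda)}$, the unitary $D$ is a mask.

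In terms of the bits $a_j$ of the control, the phase is $\exp(i\sum_j\varphi_j\,ya_j)$ for angles $\varphi_j$ determined by $s$. We have
$$2ya_j=y+a_j-(y\oplus a_j).$$
It therefore suffices to apply single-qubit phases, XOR $y$ into every $a_j$, apply more single-qubit phases, and undo the XOR.

Let $\Gamma$ be the CNOT doubling tree on the control bits, which sends $(1,0,\dots,0)$ to $(1,\dots,1)$. Apply $\Gamma^{-1}$, a CNOT from $y$ to the first bit, and then $\Gamma$. By linearity this XORs $y$ into every bit, in depth $O(\log(N\kappa))$. ∎
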